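# Sums of Invariant Ellipsoids Approximate Optimal Linear Peak-to-Peak Control within $O(\sqrt n\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a convex design with a guarantee relative to the best linear controller, for a discrete-time plant of order $n$ under persistent disturbances bounded in Euclidean norm. A single invariant ellipsoid offers no such guarantee: with two states, its globally optimised gain can be arbitrarily worse than zero feedback. We divide the disturbance channel among ellipsoids with dyadically spaced decay parameters, each with its own gain. One semidefinite program then gives a stabilising dynamic controller whose certified peak gain is within $O(\sqrt n\log n)$ of the infimum over linear time-invariant controllers of every order. The same holds for the square root of the trace criterion. The factor is independent of the time constants and of the numbers of inputs and outputs. State-feedback design takes polynomial time, and a program of polynomial size gives the same order of approximation for output feedback. Under the learning-with-errors assumption, no polynomial-time state-feedback method can certify a factor $n^{1/2-\delta}$. The results require an exact model and standard controllability, observability, and regularity conditions.

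## I. Introduction

When only the amplitude of a disturbance is known, a controller is judged by the set of outputs it permits. Invariant ellipsoids make this criterion tractable through matrix inequalities [1]–[3] or Riccati equations [4], [5] with one scalar parameter. Dinh, Dogadin, and Peregudin [6] optimise that parameter globally from exact data. Their certificate compares the returned design with the other members of the ellipsoid family. The family itself can be very conservative [7].

Minimising the actual peak is the $\ell_1$ control problem [8], [9]. Its solutions can have arbitrarily high order, even under state feedback [10]. Linear programming [9] and a finite-horizon relaxation that is tight within $\sqrt{\pi/2}$ [11] both grow with the length of the retained response. For slow plants, that length can be exponential in the bit length of the model. To our knowledge, the best published guarantee that avoids this dependence is the factor $O(n)$ for $H_\infty$ design, which follows from the comparison of peak and RMS gains [12]. Square-root approximation and hardness results were recently obtained for a different problem, the transient peak of an autonomous system [13].

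We ask how close to the linear optimum an efficient design can be certified to lie. Several of our ingredients are established. Interpolation-based control divides the state among gains [14], composite Lyapunov functions take convex hulls of ellipsoids [15], and system level synthesis reconstructs disturbances inside the controller [16]. We also use a discrete form of a known inequality for exponential sums [17], and the idea of encoding discrete problems in polynomials on the unit circle [13], [18].

Our main result is that convexifying the ellipsoid family over its parameter reduces an unbounded loss to $O(\sqrt n\log n)$. The proof divides an arbitrary summable response into exponentially decaying trajectories of the same plant. Its central estimate controls the effect of changing an exponential weight on a rational sequence. That estimate depends only on the order of a scalar recurrence, so it also covers output feedback. A reduction from learning with errors [19] shows that, if this problem is hard, the exponent $1/2$ is the best that can be certified in polynomial time.

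## II. Problem and Benchmark

Consider

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Du_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, $z_k\in\mathbb R^p$, $x_0=0$, and $\|w_k\|\le1$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For sequences, $\|v\|_1=\sum_k\|v_k\|$ and $\|v\|_2^2=\sum_k\|v_k\|^2$. A trajectory with $w=0$ and an arbitrary initial state is called *nominal*.

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, $C^\top D=0$, $D^\top D\succ0$, and $E\neq0$.

These are the plant conditions of [6]. The exact batch used there determines all five matrices, so we take them as known.

Controllability gives a gain $K_0$ with $F_0=A+BK_0$ nilpotent. On nominal trajectories, observability gives a matrix $W$ such that

$$u_k=(D^\top D)^{-1}D^\top z_k,\qquad x_k=W[z_k^\top\ \cdots\ z_{k+n-1}^\top]^\top.\tag{2}$$

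For a rational plant, $K_0$ and $W$ are computable in polynomial time by standard linear algebra.

### A. Which enclosure is optimised?

A *linear controller* is any causal time-invariant law $u_k=\sum_{i=0}^kG_ix_{k-i}$, of finite or infinite order. Its closed-loop impulse response $h$ satisfies $z_k=\sum_{i<k}h_iw_{k-1-i}$. The columns of $h$ are nominal outputs starting from the columns of $E$.

Let $\mathcal E(Z)=\{Z^{1/2}v:\|v\|\le1\}$. We call $Z\succeq0$ an *enclosure* of the controller if $z_k\in\mathcal E(Z)$ for all times and permitted disturbances. Equivalently,

$$\sum_k\|h_k^\top c\|\le\sqrt{c^\top Zc}\qquad\text{for all }c\in\mathbb R^p.\tag{3}$$

Taking infima over all linear controllers and their enclosures, define

$$\gamma_{\rm pk}=\inf\sqrt{\lambda_{\max}(Z)},\qquad\gamma_{\rm tr}=\inf\sqrt{\operatorname{tr}Z}.$$

Thus $\gamma_{\rm pk}$ is the optimal induced peak gain. The value $\gamma_{\rm tr}^2$ is the trace criterion of [6] without the restriction to an ellipsoid family.

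**Lemma 1 (Enclosures and responses).** Every enclosure $Z$ and every $Q\succ0$ satisfy

$$\|Q^{1/2}h\|_1^2\le\tfrac\pi2\operatorname{tr}(QZ).$$

Conversely, a summable response has an enclosure of trace $\|h\|_1^2$.

*Proof:* We use the Gaussian averaging of the little Grothendieck inequality. Let $g$ be standard Gaussian, and let $M\ne0$ have singular values $s_i$. By Cauchy–Schwarz, $(\sum s_i^2g_i^2)^{1/2}\ge\sum s_i^2|g_i|/\|M\|$. Hence $\mathbb E\|Mg\|\ge\sqrt{2/\pi}\,\|M\|$. Set $c=Q^{1/2}g$ in (3) and take expectations, using Jensen's inequality on the right.

For the converse, $Z=\|h\|_1\sum_{h_k\neq0}h_kh_k^\top/\|h_k\|$ satisfies (3) by Cauchy–Schwarz. ∎

### B. What can one ellipsoid lose?

The design in [6] considers static gains $K$ and parameters with $\rho(A+BK)^2<\alpha<1$, where $\rho$ denotes spectral radius. Its objective is

$$J(\alpha,K)=\frac1{1-\alpha}\sum_k\alpha^{-k}\|h_k\|^2,$$

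with infimum $J_\star$. One decay parameter must serve every mode. This can degrade the actual performance of the selected gain.

**Proposition 1 (Unbounded loss).** For every $M>0$, there is a two-state plant satisfying Assumption 1 on which $K=0$ has peak gain at most $\sqrt2$, while every admissible pair with $J(\alpha,K)\le2J_\star$ has peak gain at least $M/2$.

*Proof:* For $0<\epsilon\le1/2$ and $\lambda=1-\epsilon$, take

$$A=\begin{bmatrix}0&0\\0&\lambda\end{bmatrix},\quad B=\frac\epsilon M\begin{bmatrix}1\\1\end{bmatrix},\quad E=\begin{bmatrix}1\\\epsilon\end{bmatrix},\quad z=\begin{bmatrix}x\\u\end{bmatrix}.$$

Zero feedback keeps both states in $[-1,1]$. The pair $\alpha=1/2$, $K=[0\ \ {-\lambda M/\epsilon}]$ gives $J_\star\le2M^2+4$.

Suppose $J(\alpha,K)\le R:=4M^2+8$. Since $\|h_0\|\ge1$, we have $\alpha\le1-1/R$, and so $\|h_k\|\le\sqrt R(1-1/R)^{k/2}$. For small $\epsilon$, the impulse response therefore satisfies $\lambda^{-k}x_{2,k}\to0$. The second state equation gives $\sum_k\lambda^{-k-1}u_k=-M$. Consequently,

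$$\Big|M+\sum_ku_k\Big|\le\sqrt R\sum_k(\lambda^{-k-1}-1)(1-1/R)^{k/2}.$$

The right side is independent of the pair and tends to zero with $\epsilon$. Choose $\epsilon$ to make it at most $M/2$. Then $w\equiv1$ produces a limiting input of magnitude at least $M/2$. ∎

## III. A Convex Policy Certificate

In this example, the fast and slow parts of $E$ need different parameters. We let the optimisation choose the division.

### A. Splitting the disturbance channel

Put $\alpha_j=1-2^{-j}$. For $j=1,\dots,N$, introduce symmetric matrices $P_j,Z_j$, matrices $Y_j,E_j$, and scalars $\mu_j$ satisfying

$$\begin{gathered}\begin{bmatrix}P_j&AP_j+BY_j&E_j\\ *&\alpha_jP_j&0\\ *&*&2^{-j}\mu_jI\end{bmatrix}\succ0,\qquad\begin{bmatrix}Z_j&CP_j+DY_j\\ *&P_j\end{bmatrix}\succ0,\\[4pt] \sum_jE_j=E,\qquad\sum_j\mu_j=1,\qquad Z=\sum_jZ_j.\end{gathered}\tag{4}$$

Each pair of inequalities is a classical invariant-ellipsoid condition. The constraints are jointly convex.

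They are also feasible. Take $E_j=E/N$, $\mu_j=1/N$, $Y_j=K_0P_j$, and

$$P_j=\alpha_j^{-1}F_0P_jF_0^\top+2^jEE^\top/N+I,\qquad Z_j=(C+DK_0)P_j(C+DK_0)^\top+I.\tag{5}$$

Given any solution of (4), set $K_j=Y_jP_j^{-1}$, $F_j=A+BK_j$, and $L_j=E_jE^\dagger+(I-EE^\dagger)/N$, where $E^\dagger$ is the pseudoinverse. Starting from $\eta_0^j=0$, apply

$$x_k^j=\eta_k^j+L_j\Big(x_k-\sum_i\eta_k^i\Big),\qquad u_k=\sum_jK_jx_k^j,\qquad\eta_{k+1}^j=F_jx_k^j.\tag{6}$$

This controller has order $nN$ and measures only the state.

**Proposition 2 (Accepted controllers).** Controller (6) is internally stabilising. The product of the ellipsoids $\mathcal E(\mu_jP_j)$ is invariant for $(x^1,\dots,x^N)$, the state stays in their Minkowski sum, and $Z$ is an enclosure.

*Proof:* Since $\sum_jL_j=I$, we have $\sum_jx_k^j=x_k$ for every initialisation. Thus $x_{k+1}-\sum_i\eta_{k+1}^i=Ew_k$, and

$$x_{k+1}^j=F_jx_k^j+E_j(E^\dagger Ew_k),\qquad\|E^\dagger Ew_k\|\le1.$$

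A Schur complement in (4) gives

$$\mu_jP_j\succ\alpha_j^{-1}F_j(\mu_jP_j)F_j^\top+(1-\alpha_j)^{-1}E_jE_j^\top.\tag{7}$$

Each $F_j$ is therefore stable. By Cauchy–Schwarz, (7) also gives

$$\sqrt{\mu_jc^\top F_jP_jF_j^\top c}+\|E_j^\top c\|\le\sqrt{\mu_jc^\top P_jc}\qquad\text{for all }c,$$

which is the invariance condition. The second inequality in (4) yields $c^\top z_k\le\sum_j\sqrt{\mu_jc^\top Z_jc}\le\sqrt{c^\top Zc}$. ∎

### B. Reusing the Riccati values

Let $S_\star(\alpha)$ be the LQR value matrix for $(A,B)/\sqrt\alpha$ and stage cost $\|z\|^2$, as in [6]. For fixed $E_j$ and $\mu_j$, the infimum of $\operatorname{tr}Z_j$ is $2^j\operatorname{tr}(E_j^\top S_\star(\alpha_j)E_j)/\mu_j$. Eliminating the $E_j$ by least squares shows that the infimum of $\operatorname{tr}Z$ in (4) is

$$\min_{\mu\ge0,\ \sum\mu_j=1}\ \operatorname{tr}\Big[E^\top\Big(\sum_j\mu_j(1-\alpha_j)S_\star(\alpha_j)^{-1}\Big)^{-1}E\Big].$$

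The vertices of this simplex give the single-ellipsoid values $\min_KJ(\alpha_j,K)$. The new design uses the same Riccati matrices and allows their mixtures.

## IV. Certification against All Linear Controllers

Proposition 2 supplies an achievable enclosure. To compare it with the optimum, we must turn an arbitrary summable response into a solution of (4). Cutting the response into time intervals does not suffice, because the pieces need not be trajectories of the plant.

### A. Two bounds for rational sequences

Identify a sequence $v$ in a finite-dimensional Euclidean space with $v(\zeta)=\sum_{k\ge0}v_k\zeta^k$. It has *order at most $\nu$* if $v=b/\chi$, where $b$ is a vector polynomial of degree less than $\nu$, and $\chi$ is a scalar polynomial of degree at most $\nu$ with $\chi(0)=1$. For $v\in\ell_2$, we cancel common factors so that $\chi$ has no zeros in the closed unit disc.

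Order is subadditive under sums. It is preserved by the scaling $(\Delta_\theta v)_k=\theta^kv_k$, $\theta>0$.

The first bound limits how far such a sequence can concentrate at a late time; compare [17].

**Lemma 2 (Pointwise bound).** If $v\in\ell_2$ has order at most $\nu$, then $\|v_k\|^2\le\nu\|v\|_2^2/(k+1)$.

*Proof:* The backward shifts of $v$ span a space of dimension at most $\nu$. Let $e^1,e^2,\dots$ be an orthonormal basis of it. For $i\le k$, the vector $v_k$ is entry $i$ of a shift whose norm is at most $\|v\|_2$. Hence $\|v_k\|^2\le\|v\|_2^2\sum_l\|e_i^l\|^2$. Sum over $i=0,\dots,k$. ∎

The second bound removes an exponential weight from the numerator, at a small pointwise cost. Define

$$\omega_\nu(a,k)=3\sqrt{\nu a}\,\min\{\sqrt{\nu s},\,1,\,1/\sqrt s\},\qquad s=a(k+1).$$

**Lemma 3 (Changing the weight).** Let $\theta=e^{-a}$ with $a>0$. Let $d\in\ell_2$ have order at most $\nu$, and write it as $d(\zeta)=b(\theta\zeta)/\chi(\zeta)$. The closed span of $\{\zeta^ib(\zeta):i\ge0\}$ in $\ell_2$ contains a sequence $d'$ with

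$$\|d_k-d_k'\|\le\omega_\nu(a,k)\|d\|_2\qquad\text{for all }k.$$

*Proof:* Assume $d\ne0$. The Fejér–Riesz theorem gives real scalar polynomials $o,o_\theta$ of degree less than $\nu$, positive at zero and without zeros in the open disc, such that

$$|o(\zeta)|=\|b(\zeta)\|,\qquad|o_\theta(\zeta)|=\|b(\theta\zeta)\|\qquad(|\zeta|=1).$$

The numbers $\log o(0)$ and $\log o_\theta(0)$ are the means of $\log\|b\|$ on the circles of radii $1$ and $\theta$. The function $\log\|\zeta^\nu b(1/\zeta)\|$ is subharmonic, so its mean at radius $1/\theta$ is at least its mean at radius $1$. Therefore $o_\theta(0)\ge\theta^\nu o(0)$.

Put

$$\psi=\frac bo,\qquad\phi=\frac{\Delta_\theta b}{o_\theta},\qquad O=\frac{o_\theta}{\Delta_\theta o}.$$

The rational functions $\psi$ and $\phi$ have unit norm on the circle and no poles in the closed disc. Since $\Delta_\theta\psi=\phi O$, the maximum principle gives $|O|\le1$ on the disc. Also $O(0)\ge\theta^\nu\ge1-\nu a$. Thus

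$$\|1-O\|_2^2\le2(1-O(0))\le2\nu a.$$

On the circle, $\operatorname{Re}(1-O)$ is nonnegative with mean at most $\nu a$. Every Taylor coefficient of $1-O$ therefore has magnitude at most $2\nu a$.

Next, $\sum_i\theta^{2i}\|\psi_i\|^2=\|O\|_2^2\ge\theta^{2\nu}$. For fixed $b$, this holds for every $\theta\in(0,1)$, with equality at $\theta=1$. Differentiating there gives $\sum_ii\|\psi_i\|^2\le\nu$.

We now estimate the $\ell_2$ norm of the first $k+1$ coefficients of

$$\phi-\psi=\phi(1-O)-(I-\Delta_\theta)\psi.$$

Multiplication by $\phi$ is a causal isometry, so the first term contributes at most $\min\{\sqrt{2\nu a},\,2\nu a\sqrt{k+1}\}$. For $i\le k$, we have $(1-\theta^i)^2\le\min\{ai,\,a^2ki\}$. The second term thus contributes at most $\min\{\sqrt{\nu a},\,a\sqrt{\nu k}\}$.

Let $f=o_\theta/\chi$, so that $d=\phi f$, and set $d'=\psi f$. Then $\|f\|_2=\|d\|_2=\|d'\|_2$. The polynomial $o$ is outer, so its polynomial multiples are dense in scalar $\ell_2$ by Beurling's theorem. Hence $d'$ lies in the required span.

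Cauchy–Schwarz applied to the convolution $(\phi-\psi)f$ gives

$$\|d_k-d_k'\|\le3\min\{\sqrt{\nu a},\,\nu a\sqrt{k+1}\}\,\|d\|_2.$$

Finally, $d'=bo_\theta/(o\chi)$ has order at most $2\nu$. Applying Lemma 2 to $d$ and $d'$ gives the remaining bound, $3\sqrt{\nu/(k+1)}\,\|d\|_2$. ∎

### B. Dividing a response among the decay rates

We state the decomposition in a form that covers both information patterns. Let $\mathcal N\subset\mathcal B$ be linear spaces of sequences, closed under pointwise limits, with $\mathcal B/\mathcal N$ finite-dimensional. The class $[h]$ plays the role of the initial state of $h$. For a class $x$, define

$$|x|_\alpha^2=\min_{z\in x}\sum_k\alpha^{-k}\|z_k\|^2,\qquad0<\alpha\le1.$$

We require two properties.

- **(P1)** The space $\mathcal B$ is invariant under the backward shift. Its finitely supported elements are pointwise dense in it and represent every class.
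- **(P2)** For every $\alpha$ and $x$, the minimiser has order at most $\nu$.

By closedness and (P1), the minimum exists and defines a norm.

**Proposition 3 (Decomposition).** Suppose (P1) and (P2) hold, $N\ge1$, and $|x|_{1/2}^2\le2^N|x|_1^2$ for all $x$. For every summable $h\in\mathcal B$, there are classes $x_1,\dots,x_N$ with sum $[h]$ such that

$$\sum_{j=1}^N2^{j/2}|x_j|_{\alpha_j}\le c_\nu\|h\|_1,\qquad c_\nu=5\sqrt\nu\,(\log_2\nu+11).$$

*Proof:* By finite-dimensional duality, it suffices to prove $\xi([h])\le c_\nu\|h\|_1$ for every linear functional $\xi$ satisfying

$$|\xi(x)|\le2^{j/2}|x|_{\alpha_j}\qquad\text{for all }x\text{ and }j\le N.\tag{8}$$

For $j>N$, we have $2^j|x|_{\alpha_j}^2\ge2^{N+1}|x|_1^2\ge2|x|_{1/2}^2$. Hence (8) holds for every $j\ge1$.

*Representing the functional.* For $0<\theta\le1$, let $\mathcal B_\theta=\{v\in\ell_2:\Delta_\theta v\in\mathcal B\}$. This space is closed and invariant under the backward shift. Let $g_\theta\in\mathcal B_\theta$ be the Riesz representative of $v\mapsto\xi([\Delta_\theta v])$.

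It is orthogonal to every $v\in\ell_2$ with $\Delta_\theta v\in\mathcal N$. Thus $\Delta_\theta g_\theta$ is the minimiser in its class for $\alpha=\theta^2$, and $g_\theta$ has order at most $\nu$. With $\theta_j=\sqrt{\alpha_j}$, inequality (8) gives $\|g_{\theta_j}\|_2\le2^{j/2}$.

*Comparing two parameters.* For $\theta=e^{-a}<\theta'\le1$, put

$$d=\Delta_{\theta/\theta'}g_{\theta'}-g_\theta.$$

Both terms represent the same functional on $\mathcal B_\theta$. Therefore $d\perp\mathcal B_\theta$, and Pythagoras gives $\|d\|_2\le\|g_{\theta'}\|_2$. The order of $d$ is at most $2\nu$. Write $d=b(\theta\zeta)/\chi(\zeta)$.

Shift invariance shows that each $\zeta^ib(\theta\zeta)=\zeta^i\chi d$ is orthogonal to $\mathcal B_\theta$. Undoing the scaling, $\zeta^ib(\zeta)$ annihilates every finitely supported element of $\mathcal B$. Since $b$ is a polynomial, (P1) shows that $\zeta^ib$ also annihilates $h$. The sequence $d'$ of Lemma 3 is consequently orthogonal to $h$, and

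$$|\langle d,h\rangle|\le\|g_{\theta'}\|_2\sum_k\omega_{2\nu}(a,k)\|h_k\|.\tag{9}$$

Taking $\theta'=1$ and letting $\theta\to1$ gives $\langle g_\theta,h\rangle\to\langle g_1,h\rangle=\xi([h])$.

*Summing over the parameters.* Set $a_j=-\log\theta_j$ and $\tau_j=\theta_{j-1}/\theta_j$. Convexity of $-\log(1-s)$ gives $a_j\le2^{-j}\log2$ and $a_{j+1}\le a_j/2$. For $j\ge2$, the inequality $\alpha_{j-1}\ge\alpha_j^3$ gives $1-\tau_j\le2^{-j}$.

With $d^j=\Delta_{\tau_j}g_{\theta_j}-g_{\theta_{j-1}}$, telescoping yields

$$\xi([h])=\langle g_{\theta_1},h\rangle+\sum_{j\ge2}\langle(I-\Delta_{\tau_j})g_{\theta_j},h\rangle+\sum_{j\ge2}\langle d^j,h\rangle.$$

We bound the coefficient of each $\|h_k\|$ in the three parts. The first contributes at most $\sqrt2$.

For the second, put $t_j=2^j/(k+1)$. Lemma 2 and $1-\tau_j^k\le\min\{1,k2^{-j}\}$ bound its contribution by

$$\sqrt\nu\sum_j\min\{t_j^{1/2},t_j^{-1/2}\}\le\frac{2\sqrt\nu}{1-2^{-1/2}}<7\sqrt\nu.$$

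For the third, put $s_j=a_{j-1}(k+1)$. By (9) and $6\sqrt{\log2}<5$, its contribution is at most

$$5\sqrt\nu\sum_{j\ge2}\min\{\sqrt{2\nu s_j},\,1,\,1/\sqrt{s_j}\}.$$

Each $s_j$ is at most half its predecessor. At most $\log_2\nu+2$ of them lie in $[1/(2\nu),1]$, and the two geometric tails sum to less than $7$. The three contributions total at most

$$\sqrt2+7\sqrt\nu+5\sqrt\nu\,(\log_2\nu+9)\le c_\nu.\qquad∎$$

### C. The state-feedback guarantee

The number of ellipsoids is set by

$$\kappa=\|W\|^2\sum_{k<n}2^k\|(C+DK_0)F_0^k\|^2.$$

For a rational plant, $\log\kappa$ is polynomially bounded in the bit length. Discarding parameters close to one by this constant is a matrix version of the tail exclusion in [6].

> **Algorithm 1: Design by a sum of invariant ellipsoids**
>
> 1. Compute $K_0$, $W$, $\kappa$, and $N=\lceil\log_2(2p\kappa)\rceil$.
> 2. Minimise $\operatorname{tr}Z$ or $\lambda_{\max}(Z)$ subject to (4), to within a factor of two.
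> 3. Return controller (6) and its enclosure $Z$.

Write $\Gamma_\nu=40\,\nu\,(\log_2\nu+11)^2$, so that $\Gamma_\nu>\frac\pi2c_\nu^2$.

**Theorem 1 (Comparison with every linear controller).** Let Assumption 1 hold, $0<\varepsilon\le1$, and $2^N\ge2\kappa/\varepsilon$. If some linear controller has enclosure $\bar Z$, then (4) has a solution with

$$Z\preceq\Gamma_n\big(\bar Z+\varepsilon\operatorname{tr}(\bar Z)I\big).\tag{10}$$

For rational plants, Algorithm 1 can be run in time polynomial in the bit length. Its controller is internally stabilising and, according to the chosen criterion,

$$\sqrt{\operatorname{tr}Z}\le13\sqrt n\,(\log_2n+11)\,\gamma_{\rm tr}\quad\text{or}\quad\sqrt{\lambda_{\max}(Z)}\le13\sqrt n\,(\log_2n+11)\,\gamma_{\rm pk}.$$

*Proof:* Fix $Q_0\succeq0$ with trace one, and put $Q=Q_0+\varepsilon I$. Give $\mathbb R^{p\times r}$ the norm $\|Q^{1/2}\cdot\|$. Let $\mathcal B$ consist of the sequences $CX_k+DU_k$ with $X_{k+1}=AX_k+BU_k$ and $X_k\in\mathbb R^{n\times r}$. Let $\mathcal N$ consist of those with $X_0=0$.

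By (2), these spaces are closed and the class of a sequence is identified with $X_0$. Controllability gives (P1). Each minimiser is generated by a static LQR gain, so Cayley–Hamilton gives (P2) with $\nu=n$. Finally, (2), the gain $K_0$, and $\varepsilon I\preceq Q\preceq2I$ give $|x|_{1/2}^2\le(2\kappa/\varepsilon)|x|_1^2$.

Apply Proposition 3 and Lemma 1 to the response of the given controller. We obtain $E=\sum_jE_j$ and nominal trajectories $(X^j,U^j,h^j)$ starting at $E_j$, such that

$$t_j^2:=2^j\sum_k\alpha_j^{-k}\|Q^{1/2}h_k^j\|^2,\qquad t:=\sum_jt_j\le c_n\sqrt{\tfrac\pi2\operatorname{tr}(Q\bar Z)}.$$

Set $\mu_j=t_j/t$. If $t_j=0$, set all variables with index $j$ to zero. Otherwise define

$$(P_j,Y_j,Z_j)=\frac{2^j}{\mu_j}\sum_k\alpha_j^{-k}\big(X_k^jX_k^{j\top},\ U_k^jX_k^{j\top},\ h_k^jh_k^{j\top}\big).\tag{11}$$

These sums converge by (2).

The first matrix in (4) is now a sum of Gram matrices. The block columns are $[X_{k+1}^j/\theta_j;\ \theta_jX_k^j;\ 0]$, with weights $2^j\alpha_j^{-k}/\mu_j$, and $[E_j;\ 0;\ 2^{-j}\mu_jI]$, with weight $2^j/\mu_j$. The second matrix arises in the same way from $[h_k^j;\ X_k^j]$. Hence the non-strict inequalities hold, with $\operatorname{tr}(QZ)=\sum_jt_j^2/\mu_j=t^2$. Mixing with (5) gives strict solutions arbitrarily close to this point.

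Let $\mathcal Z$ be the convex set of matrices $Z$ obtained from (4), and put $\tilde Z=\bar Z+\varepsilon\operatorname{tr}(\bar Z)I$. Since $\operatorname{tr}(Q\bar Z)=\operatorname{tr}(Q_0\tilde Z)$, we have shown that

$$\inf_{Z\in\mathcal Z}\operatorname{tr}\big[Q_0(Z-\tfrac\pi2c_n^2\tilde Z)\big]\le0\qquad\text{for every }Q_0.$$

The matrices $Q_0$ form a compact convex set. The minimax theorem therefore gives $\inf_{Z\in\mathcal Z}\lambda_{\max}(Z-\frac\pi2c_n^2\tilde Z)\le0$. By (2) and $E\ne0$, we have $\bar Z\neq0$, so $\tilde Z\succ0$. As $\Gamma_n>\frac\pi2c_n^2$, this proves (10).

With $\varepsilon=1/p$, (10) multiplies either criterion by at most $2\Gamma_n$. Step 2 loses another factor of two, and $2\sqrt{40}<13$.

It remains to justify the running time. The ellipsoid method minimises a linear function over a convex body with a polynomial-time separation oracle and known inner and outer balls. Its time is polynomial in the bit lengths of these data and of the accuracy [20].

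Point (5) is strictly feasible and has polynomial bit length. It therefore supplies an inner ball of radius $2^{-\mathrm{poly}}$ within the affine constraints. Restrict $\operatorname{tr}Z$ to at most $2p$ times its value at (5), which changes neither infimum. From (7) and (2),

$$E_jE_j^\top\preceq P_j,\qquad\operatorname{tr}P_j\le\|W\|^2\sum_{k<n}\|(C+DK_j)F_j^kP_j^{1/2}\|^2\le n\|W\|^2\operatorname{tr}Z_j.$$

The second inequality in (4) then bounds $Y_j$, because $D$ has full column rank. This gives an outer radius $2^{\mathrm{poly}}$. The same bounds and $\sum_jE_j=E\ne0$ show that both infima exceed $2^{-\mathrm{poly}}$. Thus the method, with an epigraph variable for $\lambda_{\max}$, completes Step 2 in polynomial time. ∎

### D. Output feedback

Suppose the controller measures only $y_k=C_yx_k+D_yw_k$. Linear controllers now have the form $u_k=\sum_{i=0}^kG_iy_{k-i}$, and the response $h$ includes the direct term. We impose the dual of Assumption 1.

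**Assumption 2.** $(A,E)$ is controllable, $(C_y,A)$ is observable, $ED_y^\top=0$, and $D_yD_y^\top\succ0$.

Use the Youla parametrisation [21] based on $K_0$ and a deadbeat observer. The closed-loop responses are

$$h=T_1+T_2\Phi T_3,$$

where $\Phi$ is a power series, and $T_1,T_2,T_3$ are polynomials of degrees at most $2n,n,n$. Every stable rational $\Phi$ gives an internally stabilising controller.

The factor $T_2$ maps $u-K_0x$ to $z$ along nominal trajectories starting at zero. The output determines $u$ and $Cx$, and a deadbeat observer for $(C,A)$ then recovers $x$. Hence $V_2T_2=I$ for a polynomial $V_2$ of degree at most $n$. Dually, $T_3V_3=I$ for such a polynomial $V_3$. Define

$$\Lambda h=h-T_2V_2hV_3T_3,\qquad\kappa_y=2^{6n}\big(1+\|T_2V_2\|_1\|V_3T_3\|_1\big)^2.$$

Let $\mathcal V$ be the space of $p\times r$ polynomials of degree at most $2n$. Form an *auxiliary plant* with state $s_k\in\mathcal V$ and input $\Phi_k$:

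$$\tilde s_k=s_k+T_2\Phi_kT_3,\qquad h_k=\tilde s_k(0),\qquad s_{k+1}=(\tilde s_k-h_k)/\zeta.$$

Its output is $s_0+T_2\Phi T_3$. Vectorise it, give it the single disturbance column $T_1$, and write (4) for it. Its state matrix is nilpotent, so (5) supplies a strict solution with zero gain. Let $\widehat Z$ be the sum of the $r$ diagonal $p\times p$ blocks of the resulting $Z$.

**Theorem 2 (Output feedback).** Let Assumptions 1 and 2 hold. Every solution of the auxiliary program gives an internally stabilising finite-order output-feedback controller with enclosure $\widehat Z$. If $0<\varepsilon\le1$, $2^N\ge2\kappa_y/\varepsilon$, and some linear output-feedback controller has enclosure $\bar Z$, then there is a solution with

$$\widehat Z\preceq\Gamma_{4n+1}\big(\bar Z+\varepsilon\operatorname{tr}(\bar Z)I\big).$$

For rational plants and the least such $N$, the program has size polynomial in the bit length and $\log(1/\varepsilon)$.

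*Proof:* Given a solution, put $\operatorname{vec}\Phi_k=\sum_jK_jF_j^kE_j$. This is a stable rational parameter. Its response is $h=\sum_jh^j$, where $h^j$ is the auxiliary output from $E_j$ under $K_j$. Iterating (7) and using (4) gives

$$\widehat Z\succeq\sum_{j,k}\frac{h_k^jh_k^{j\top}}{\mu_j2^{-j}\alpha_j^k}.$$

The denominators sum to one, so Cauchy–Schwarz proves (3).

For the comparison, choose $Q$ as in Theorem 1. Take $\mathcal N=\{T_2\Phi T_3\}=\ker\Lambda$ and $\mathcal B=\mathcal V+\mathcal N$. Both spaces are closed. The space $\mathcal B$ is the set of nominal auxiliary outputs, so it is shift invariant, and truncating $\Phi$ gives the rest of (P1).

For $h\in\mathcal B$, the sequence $\Lambda h$ is a polynomial of degree at most $6n$ in the class of $h$. Hence $|x|_{1/2}^2\le(2\kappa_y/\varepsilon)|x|_1^2$.

To verify (P2), fix $\theta=\sqrt\alpha$. Replace $K_0$ by the LQR gain for $(A,B)/\theta$ and cost $z^\top Qz$, and normalise the input. This multiplies $T_2(\zeta/\theta)$ on the right by an invertible power series. The result $\Theta_2$ is stable, is isometric on the unit circle, and has a realisation of order $n$ [21, Ch. 21]. It still has a polynomial left inverse, by the same observer argument. The dual construction gives a co-isometric $\Theta_3$ with a realisation of order $n$ and a polynomial right inverse.

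Thus $\Phi\mapsto\Theta_2\Phi\Theta_3$ maps $\ell_2$ isometrically onto $\{v\in\ell_2:\Delta_\theta v\in\mathcal N\}$. After scaling, each minimiser is therefore

$$s-\Theta_2\,[\Theta_2^*s\,\Theta_3^*]_+\,\Theta_3,\qquad s\in\mathcal V,$$

where $*$ is the pointwise adjoint on the circle and $[\cdot]_+$ keeps the nonnegative powers. The bracket is a polynomial of degree at most $2n$. The minimiser consequently has a scalar denominator of degree at most $2n$ and a numerator of degree at most $4n$. This proves (P2) with $\nu=4n+1$.

Apply Proposition 3 to the given response, whose class is $[T_1]$. This class is nonzero, since $z\equiv0$ would force $u=0$ and $CA^kE=0$ for all $k$. Choose representatives $E_j\in\mathcal V$ through a linear map sending $[T_1]$ to $T_1$, so that $\sum_jE_j=T_1$.

The inputs of the minimisers are $V_2(h^j-E_j)V_3$. These inputs and the auxiliary states have finite weighted energy, so the sums (11) converge. The Gram and minimax arguments of Theorem 1 now apply with $\widehat Z$ in place of $Z$. ∎

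## V. Limits of Efficient Design

### A. A delay line

The dependence on $n$ in (10) is necessary up to its logarithmic factor. Let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, $B=E=e_1$, and $z=[x_n\ u]^\top$. Zero feedback has enclosure $\operatorname{diag}(1,0)$.

For any solution of (4), the diagonal entries of (7) give

$$e_1^\top Ze_1\ge\sum_j\frac{(e_1^\top E_j)^2}{\mu_j(1-\alpha_j)\alpha_j^{n-1}}\ge n.$$

The last step uses $(1-\alpha)\alpha^{n-1}\le1/n$ and Cauchy–Schwarz.

### B. A lower bound for other algorithms

Fix an integer $c\ge3$. For a dimension $d$, let $L=d^c$, and let $q$ be the least prime above $dL^2$. Draw $a_1,\dots,a_L$ independently and uniformly from $\{0,\dots,q-1\}^d$. The *learning-with-errors problem* asks which of two rules generated the labels $\beta_i$:

- the labels are independent and uniform modulo $q$; or
- $\beta_i=a_i^\top s+e_i\bmod q$, for one uniform secret vector $s$ and independent rounded centred Gaussians $e_i$ of standard deviation $d$.

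**Assumption 3.** For each fixed $c$, no randomised polynomial-time algorithm distinguishes these cases with success probability tending to one.

This is a standard cryptographic hypothesis. By [19], its failure would give polynomial-time quantum algorithms that approximate the shortest-vector length of arbitrary lattices within polynomial factors.

**Theorem 3 (Optimality of the exponent).** Let Assumption 3 hold, $\delta>0$, and $\gamma\in\{\gamma_{\rm pk},\gamma_{\rm tr}\}$. No polynomial-time algorithm, even with bounded-error randomisation, returns a number in $[\gamma,\,n^{1/2-\delta}\gamma]$ for every rational state-feedback plant satisfying Assumption 1 with $m=r=1$.

*Proof:* We encode the secret as a delay in the impulse response. Choose $c>\max\{3,1/\delta\}$ and let $d$ be large. With probability tending to one, the $a_i$ are distinct and nonzero; assume this from now on.

*The plant.* Write $\mathrm e(t)=\exp(2\pi\mathrm it)$, and put

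$$M=200dqL,\qquad R=M^d,\qquad\vartheta=(M^{-1},\dots,M^{-d})^\top,$$

$$\sigma_i=\mathrm e(a_i^\top\vartheta),\qquad t_i=\mathrm e(\beta_i/q).$$

The $\sigma_i$ are distinct $R$th roots of unity in the open upper half-plane.

Let $\varrho=1-R^{-2}$. Compute complex numbers $\lambda_i,\tilde t_i$ with rational parts of polynomial bit length, such that $|\lambda_i|\le\varrho$, $|\lambda_i-\varrho\sigma_i|\le R^{-3}$, and $|\tilde t_i-t_i|\le1/R$. Since $k\varrho^{k-1}\le R^2$,

$$|\lambda_i^k-\varrho^k\sigma_i^k|\le1/R\quad(k\ge0),\qquad|\lambda_i^k-\sigma_i^k|\le2/R\quad(k<R).\tag{12}$$

On $\mathbb C^L\cong\mathbb R^n$, with $n=2L$ and real scalars $u,w$, take

$$x_i^+=\lambda_i^{-1}(x_i+u)-\tilde t_iw,\qquad z=\big(x/(2RL),\,u\big).$$

An impulse response has states $x_{i,k}=\lambda_i^{-k}\big(\sum_{l<k}\lambda_i^lu_l-\tilde t_i\big)$. Any controller with finite peak gain must therefore satisfy

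$$\sum_k\lambda_i^ku_k=\tilde t_i,\qquad i=1,\dots,L.\tag{13}$$

Its peak gain is at least $\|u\|_1$.

For real $u$ supported on $[0,R)$, the map $u\mapsto(\sum_k\sigma_i^ku_k)_i$ has the right inverse

$$v\mapsto\Big(\frac2R\operatorname{Re}\sum_iv_i\sigma_i^{-k}\Big)_{k<R},$$

whose induced $\ell_1$ norm is at most $2$. By (12), replacing $\sigma_i$ with $\lambda_i$ perturbs the map by at most $2L/R\le1/4$. A Neumann series gives a right inverse of the perturbed map with norm at most $4$. In particular, the plant is controllable. The other parts of Assumption 1 are immediate.

*Labels with a secret.* Let $k_*=\sum_{l=1}^d\lfloor Ms_l/q\rfloor M^{l-1}<R$. Modulo one, each coordinate of $k_*\vartheta$ is within $1/M$ of the corresponding coordinate of $s/q$. With probability tending to one,

$$\sum_i|\lambda_i^{k_*}-\tilde t_i|\le L\Big(\frac3R+\frac{2\pi dq}M\Big)+\frac{2\pi}q\sum_i|e_i|\le\frac14.$$

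Here the last sum contributes $O(1/L)$ in expectation.

Start from a unit impulse at $k_*$ and correct it by the right inverse. This solves (13) with $\|u\|_1\le2$ and support in $[0,R)$. The states $x_{i,k}=-\sum_{l\ge k}\lambda_i^{l-k}u_l$ have modulus at most $2$ and vanish for $k\ge R$. Hence $\|h\|_1\le3$.

A linear controller realises this response by recovering past disturbances from (1). Lemma 1 gives $\gamma_{\rm pk}\le\gamma_{\rm tr}\le3$.

*Uniform labels.* For each $k$, Hoeffding's inequality gives

$$\Pr\Big\{\Big|\frac1L\sum_i\bar t_i\sigma_i^k\Big|>\frac d{\sqrt L}\Big\}\le4e^{-d^2/4}.$$

The sum has period $R=e^{O(d\log d)}$. With probability tending to one, the bound $d/\sqrt L$ therefore holds for every $k$. Multiply (13) by $\bar t_i/L$, sum over $i$, and use (12):

$$1-1/R\le\big(d/\sqrt L+1/R\big)\|u\|_1.$$

Thus $\gamma_{\rm tr}\ge\gamma_{\rm pk}\ge\sqrt L/(2d)=\frac12L^{1/2-1/c}$.

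For large $d$, this exceeds $3n^{1/2-\delta}$. The proposed algorithm, amplified by taking a median if it is randomised, would distinguish the two cases. This contradicts Assumption 3. ∎

## VI. Conclusion

Dividing the disturbance channel among invariant ellipsoids gives a convex design within $O(\sqrt n\log n)$ of the best linear time-invariant controller, under either state or output feedback. The plant's time constants enter only logarithmically, through the number of ellipsoids. For state feedback, the design takes polynomial time, and under the learning-with-errors assumption no efficient method can certify a smaller exponent.

The constants have not been optimised, so the improvement over the $O(n)$ guarantee of $H_\infty$ design is asymptotic. Whether the logarithm can be removed from this program remains open. Inexact data and nonlinear benchmarks are outside the present results.
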